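# Linear Causal Representation Learning with Fewer Measurements than Latent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal representation learning (CRL) seeks latent features and their causal graph from data collected in several environments. For linear models, Chen, Liu and Wang (2025) proved identifiability up to surrounded-node ambiguity while letting the edge weights and noise distributions change across environments. Their theorem needs an injective mixing map, so the number $p$ of measurements must be at least the number $d$ of latent features. In this paper we remove that requirement and show that the relevant quantity is the maximum out-degree $\Delta$ of the latent graph. Under their non-degeneracy condition, $2\Delta+2$ generic measurements suffice for every $d$. With generic weights and $K\ge\Delta+2$ environments, exactly $\min\{d,\Delta+2\}$ measurements are necessary and sufficient, for every graph with an edge. Between these cases we obtain the trade-off $(K-1)(p-\Delta-1)\ge\Delta+1$, which is sharp in the worst case. The proof yields a recovery algorithm that needs to know neither $d$ nor $\Delta$.

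## 1. Introduction

Causal representation learning (Schölkopf et al., 2021) treats measurements as mixtures of hidden, causally related features, and uses differences between environments to undo the mixing. Most of its theory assumes that the measurements determine the features. This fails when a few sensors or assays monitor a large system. We ask how many measurements are needed to identify the latent causal model when nothing is known about how the environments differ.

### Literature overview

Squires et al. (2023) identify linear latent models from single-node perfect interventions. Jin and Syrgkanis (2024) allow general environments. They recover the graph exactly, and the features up to the surrounded-node ambiguity of Varıcı et al. (2023), which they show to be unavoidable. Chen, Liu and Wang (2025) reach the same conclusion without requiring the noise distributions to be shared across environments or distinct across nodes. Ng et al. (2026) treat general environments under nonparametric mixing, and Lee, Jin and Aragam (2026) need only logarithmically many multi-node interventions. All of these results assume injective mixing.

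The closest work without injectivity is that of Leyes Carreno, Meroni and Seigal (2024). They allow any $p\ge2$, given an observational environment and one single-node intervention per latent feature. Perfect interventions identify their model, and soft interventions identify a class of compatible graphs. We follow them in first applying overcomplete independent component analysis (ICA) in each environment and then using the linear equations that link the ICA matrices to the common mixing matrix.

In their setting the noise at untargeted nodes does not change, which fixes the order and scale of the ICA columns across environments. In general environments neither is available. Each environment supplies only an unordered set of $d$ lines in $\mathbb R^p$.

Our ICA step uses the method of Kagan, Linnik and Rao (1973). See Comon (1994), Eriksson and Koivunen (2004), Wang and Seigal (2026) and Forré (2026) for that theory. We do not count this step among our contributions.

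### Our contributions

- We extend the identifiability theorem of Chen, Liu and Wang to non-injective mixing, with a number of measurements that does not grow with $d$ (Theorem 2.4). For example, a generic latent chain of any length is identified from three measurements in three environments, or four measurements in two.
- We prove matching lower bounds (Theorem 2.5). For $K\ge\Delta+2$ they give the exact number of measurements for each graph with an edge (Corollary 2.6).
- We give an algorithm that aligns the environments, orders the nodes and finds their children in a single search (Section 3).

**Notation.** Let $\mathcal G$ be a directed acyclic graph (DAG) on $[d]=\{1,\dots,d\}$, with maximum out-degree $\Delta$ and maximum in-degree $\Delta_{\rm in}$. Put $\overline{\rm pa}(i)={\rm pa}(i)\cup\{i\}$, $\overline{\rm ch}(i)={\rm ch}(i)\cup\{i\}$ and $\overline{\rm ch}(Q)=\bigcup_{i\in Q}\overline{\rm ch}(i)$. Every node is its own descendant. A set of nodes is *closed* if it contains the children of its members. The surrounding set of $i$ and the *interior* of $R\subseteq[d]$ are
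$$\overline{\rm sur}(i)=\{j:\overline{\rm ch}(i)\subseteq\overline{\rm ch}(j)\},\qquad R^\circ=\{i:\overline{\rm ch}(i)\subseteq R\}.$$
Unless a subscript says otherwise, these notions refer to $\mathcal G$. The columns of $A$ and $H$ are $a_i$ and $h_i$, and $\langle A_R\rangle$ is the span of the columns of $A$ indexed by $R$. "Null" and "almost every" refer to Lebesgue measure.

## 2. Problem Setup and Identifiability Analysis

A *model* $\mathcal M$ generates the data of environment $k\in[K]$ by
$$y^{(k)}=W^{(k)\top}y^{(k)}+z^{(k)},\qquad x^{(k)}=Hy^{(k)}.\tag{1}$$
Here $H\in\mathbb R^{p\times d}$, the weight $w^{(k)}_{ji}$ is zero unless $j\to i$ in $\mathcal G$, and $z^{(k)}$ has independent components. Noise scales are absorbed into $z^{(k)}$. Only the laws of the $x^{(k)}$ are observed. We write
$$U^{(k)}=I-W^{(k)\top},\qquad A^{(k)}=H(U^{(k)})^{-1},$$
so that $x^{(k)}=A^{(k)}z^{(k)}$.

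Call a real random variable *Gaussian-smooth* if it has a density that extends to an entire function $f$ with $|f(\zeta)|\le Ce^{C|\zeta|^2}$ for some $C$. Gaussian variables have this property. Bounded, discrete, Laplace and gamma variables do not.

**Assumption 2.1.** In each environment the noise components are non-constant, and at least one of the following holds:

- (a) no component is Gaussian;
- (b) at most one component is Gaussian, and $H$ has full column rank;
- (c) all components have moment generating functions that are finite near zero, and at most one is Gaussian-smooth.

**Assumption 2.2** (node-level non-degeneracy). For each $i$, the $i$-th rows of $U^{(1)},\dots,U^{(K)}$ span a space of dimension $|{\rm pa}(i)|+1$.

Assumptions 2.1(b) and 2.2 are the hypotheses of Chen, Liu and Wang. Alternatives (a) and (c) apply when $p<d$. In that range, "at most one Gaussian" is not enough even for ICA (Wang and Seigal, 2026). No relation is assumed between the noise laws of different environments.

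**Definition 2.3.** We write $\hat{\mathcal M}\sim_{\rm sur}\mathcal M$ if, after relabeling the nodes of $\hat{\mathcal M}$, we have $\hat{\mathcal G}=\mathcal G$ and
$$\hat H=HT,\qquad \hat U^{(k)}=\Gamma^{-1}U^{(k)}T\quad(k\in[K]),\tag{2}$$
where $T$ is invertible, $T_{ij}=0$ unless $j\in\overline{\rm sur}(i)$, and $\Gamma$ is the diagonal part of $T$.

The relation $j\in\overline{\rm sur}(i)$ is transitive and implies $j\in\overline{\rm pa}(i)$. Hence $T$ is triangular in a topological order, and $T^{-1}$ obeys the same zero constraints. Equation (2) says that the equations of $\hat{\mathcal M}$ are those of $\mathcal M$ rewritten in the features $T^{-1}y$, whose $i$-th entry involves only $y_{\overline{\rm sur}(i)}$. This is the usual surrounded-node ambiguity.

The main theorem is proved in Appendix A.

**Theorem 2.4.** *Fix a DAG $\mathcal G$ on $d$ nodes and an integer $s\ge\Delta$. There are null sets for which the following holds. Let $\mathcal M$ satisfy Assumption 2.1 and belong to one of two regimes.*

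- ***(A) Arbitrary non-degenerate weights.** Assumption 2.2 holds, $p\ge\min\{d,2s+2\}$, and $H$ lies outside a null set. This set depends only on the weights and contains no matrix of full column rank.*
- ***(B) Generic weights.** $K\ge2$ and $K\ge\min\{\Delta_{\rm in}+1,\,s+2\}$. Every set of at most*
$$\kappa=s+1+\Big\lceil\frac{s+1}{K-1}\Big\rceil$$
*columns of $H$ is linearly independent. The weights lie outside a null set that depends only on $H$.*

*Let $\hat{\mathcal M}$ be any model with the same observed laws, with $\hat d\le d$ latent features, and with out-degrees at most $s$. Then:*

1. *$\hat d=d$ and, after relabeling, $\hat{\mathcal G}$ contains every edge of $\mathcal G$.*
2. *If $\hat{\mathcal M}$ satisfies Assumption 2.2, or if $\hat{\mathcal G}$ has no more edges than $\mathcal G$, then $\hat{\mathcal M}\sim_{\rm sur}\mathcal M$.*
3. *In the situation of part 2, for each environment satisfying Assumption 2.1(b) or (c), there is a constant $\mu^{(k)}\in\ker\hat H$ with*
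$$(\hat x^{(k)},\hat y^{(k)})\overset{\rm law}{=}(x^{(k)},\,T^{-1}y^{(k)}+\mu^{(k)}).$$

Take regime (A) with $H$ of full column rank and $s=d-1$. The degree bound is then vacuous and $\mu^{(k)}=0$, so we recover the theorem of Chen, Liu and Wang.

The condition on $H$ in (B) is a deterministic rank condition in the sense of Kruskal (1977). For $p<d$ it holds for almost every $H$ exactly when
$$(K-1)(p-s-1)\ge s+1.\tag{3}$$
The candidate $\hat{\mathcal M}$ need not satisfy any rank, genericity or non-Gaussianity condition.

When $p<d$, the features are in general not functions of the measurements. Part 3 identifies their joint law with the measurements, and hence their conditional law given the measurements. The shift $\mu^{(k)}$ vanishes if both models have centered noise. Under Assumption 2.1(a) alone we claim only parts 1 and 2.

The next result, proved in Appendix B, shows that the bounds on $p$ cannot be lowered. Call $\hat{\mathcal M}$ a *rival* of $\mathcal M$ if it has the same observed laws, the same $d$, out-degrees at most $\Delta$ and no more edges, but $\hat{\mathcal M}\not\sim_{\rm sur}\mathcal M$.

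**Theorem 2.5.** *Let $\Delta\ge1$, and let the noise laws be arbitrary.*

1. *For every DAG of maximum out-degree $\Delta$, every $K$ and every $p<\min\{d,\Delta+2\}$, almost every choice of $H$ and the weights has a rival. The rival's mixing matrix and weights can be required to avoid any prescribed null set.*
2. *Let $K\ge2$, $p\ge\Delta+2$ and $(K-1)(p-\Delta-1)\le\Delta$. There is a DAG with maximum out-degree $\Delta$ and $\Delta_{\rm in}=1$ for which almost every choice of $H$ and the weights has a rival with a non-isomorphic graph. Both models satisfy Assumption 2.2.*

Part 2 shows that (3) is sharp. Taking $K=2$ and $p=2\Delta+1$, and then repeating environments, shows that the bound $2s+2$ in (A) is sharp for every $K\ge2$. Part 1 and regime (B) with $s=\Delta$ give the following.

**Corollary 2.6.** *Let $\mathcal G$ be any DAG with at least one edge, let $K\ge\Delta+2$, and let the noise satisfy Assumption 2.1(a) or (c). Almost every model on $\mathcal G$ has no rival if and only if $p\ge\min\{d,\Delta+2\}$.*

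**Remark 2.7.** Neither $d$ nor $s$ has to be known. Among all models with the observed laws, minimize first the latent dimension, then the maximum out-degree, and then the number of edges. Under the hypotheses of Theorem 2.4, that theorem and Lemma A.1 show that every minimizer is equivalent to $\mathcal M$.

## 3. A Linear CRL Algorithm for Few Measurements

The algorithms of Jin and Syrgkanis and of Chen, Liu and Wang work with rows of unmixing matrices and start at the roots. When $p<d$ there is no unmixing matrix. We work with columns and start at the sinks, using the identity $H=A^{(k)}U^{(k)}$:
$$h_j=a_j^{(k)}-\sum_{i\in{\rm ch}(j)}w^{(k)}_{ji}a_i^{(k)}.\tag{4}$$
Thus the $K$ subspaces $\langle A^{(k)}_{\overline{\rm ch}(j)}\rangle$ contain a common vector. For a chain with $p=3$, a node and its child give $K$ concurrent lines in the projective plane. The algorithm searches for such coincidences, in three subroutines.

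### 3.1. Subroutine 1: Recovering noise directions

ICA determines the columns of each $A^{(k)}$ up to order and scale (Lemma A.1). The order and scale may differ between environments.

### 3.2. Subroutine 2: Alignment, ordering and child selection

**Definition 3.1.** Let $D\subsetneq[d]$ be closed. A *concurrence over $D$* consists of a set $S\subseteq D$, nodes $j_1,\dots,j_K\notin D$, and vectors $v\in\mathbb R^p$ and $c^{(k)}\in\mathbb R^d$ such that
$$v=A^{(k)}c^{(k)},\qquad j_k\in\operatorname{supp}c^{(k)}\subseteq S\cup\{j_k\}\qquad(k\in[K]).$$
Its *size* is $|S|$.

The nodes $j_k$ may differ because the environments are not yet aligned. The main technical result, proved in Appendix A, says that every small concurrence comes from a true node.

**Theorem 3.2.** *In regimes (A) and (B), every set of at most $s+2$ columns of each $A^{(k)}$ is linearly independent. Moreover, in every concurrence of size at most $s$, all the $j_k$ equal one node $j$, and there is $t\in\mathbb R^d$ with*
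$$j\in\operatorname{supp}t\subseteq(S\cup\{j\})^\circ,\qquad c^{(k)}=U^{(k)}t\quad(k\in[K]).$$
*In particular, ${\rm ch}(j)\subseteq S$ and $v=Ht$.*

Subroutine 2 starts with $D=\emptyset$ and repeats the following steps $d$ times.

1. Find a concurrence of smallest size, with $S$ among the labeled columns and each $j_k$ among the unlabeled columns of environment $k$.
2. Give the columns $j_1,\dots,j_K$ one new label $j$, and add it to $D$.
3. Declare $S$ to be the children of $j$. Store $v$ as column $j$ of $\hat H$, and $c^{(k)}$ as column $j$ of a matrix $C^{(k)}$.

### 3.3. Subroutine 3: Recovering the weights

Divide each row of $C^{(k)}$ by its diagonal entry, and return the result as $\hat U^{(k)}$.

**Theorem 3.3.** *In regimes (A) and (B), given the exact output of Subroutine 1, the algorithm returns $\mathcal G$ and matrices satisfying (2), up to relabeling. Subroutines 2 and 3 use $d^{O(\Delta+1)}\operatorname{poly}(K,p)$ arithmetic operations.*

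The proof is in Appendix C.

## 4. Discussion

Injective mixing is not needed for linear CRL from general environments. With generic weights and enough environments, it suffices to have one more measurement than the size of the largest set $\overline{\rm ch}(j)$.

Our results concern population distributions. We give no finite-sample bounds or experiments, and the operation count in Theorem 3.3 excludes ICA. Two identifiability questions remain open. For $K<\Delta+2$, inequality (3) is sharp in the worst case, but particular graphs may need fewer measurements. We also do not know whether the degree bound on the candidate can be dropped when it has no more edges than $\mathcal G$.

## Appendix A. Proofs of Theorems 2.4 and 3.2

We first record the ICA step, then prove Theorem 3.2 in each regime, and finally deduce Theorem 2.4.

### A.1. The ICA step

We use two classical facts.

- **(F1)** If $b_1,\dots,b_N$ are nonzero and pairwise non-parallel, and continuous functions $\psi_l$ satisfy $\sum_l\psi_l(b_l^\top t)=0$ near $t=0$, then each $\psi_l$ is a polynomial near zero (Kagan, Linnik and Rao, 1973, Lemma A.2.4).
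- **(F2)** A characteristic function that equals the exponential of a polynomial near zero belongs to a Gaussian or constant variable (Marcinkiewicz, 1939; Kagan, Linnik and Rao, 1973).

**Lemma A.1.** *Let $A\in\mathbb R^{p\times d}$ have nonzero, pairwise non-parallel columns. Let $z$ have independent components satisfying Assumption 2.1, with $A$ in place of $H$. Suppose $\hat A\hat z$ has the law of $Az$, where $\hat z$ has $\hat d\le d$ independent components. Then $\hat d=d$ and, after a permutation, $\hat A=A\Lambda$ with $\Lambda$ diagonal and invertible. Under (b) or (c), $\Lambda\hat z$ has the law of a translate of $z$.*

*Proof.* Let $b_1,\dots,b_N$ list $a_1,\dots,a_d$, followed by one vector for each further direction among the nonzero columns of $\hat A$. Grouping parallel columns gives $\hat A\hat z=\sum_l b_l\xi_l$ with independent $\xi_l$, where $\xi_l=0$ if the direction of $b_l$ is absent from $\hat A$. Put $z_l=0$ for $l>d$. It suffices for the first claim to show that no $a_j$ is absent.

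Let $\phi_l$ and $\hat\phi_l$ be the characteristic functions of $z_l$ and $\xi_l$. By (F1), near zero,
$$\hat\phi_l=\phi_le^{P_l},\qquad \sum_lP_l(b_l^\top t)=0,\tag{5}$$
for polynomials $P_l$ vanishing at zero. If $a_j$ is absent, then $\phi_j=e^{-P_j}$ near zero, so $z_j$ is Gaussian by (F2). This settles case (a).

*Case (b).* Suppose $a_g$ is absent. Then $z_g$ is Gaussian and all other $a_j$ are present, so $N\le d+1$. The quadratic terms of (5) give
$$\sum_{j\le d}\gamma_ja_ja_j^\top=-\gamma_{d+1}b_{d+1}b_{d+1}^\top,\qquad\gamma_g\ne0,$$
with right side zero if $N=d$. The $a_j$ are independent, so the column space of the left side contains $a_g$. That of the right side does not, a contradiction. Hence $\hat A=A\Lambda$, and a left inverse of $A$ shows that $\Lambda\hat z$ has the law of $z$.

*Case (c).* The moment generating function of $Az$ is finite near zero. By independence, so are those of $z_l$ and $\xi_l$, which we call $M_l$ and $\hat M_l$. Analytic continuation of (5) gives $\hat M_l=M_le^{F_l}$ on a strip around the imaginary axis, where the $F_l$ are real polynomials with $\sum_lF_l(b_l^\top\zeta)=0$ on $\mathbb C^p$.

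Fix a small $\theta\in\mathbb R^p$, and put $\eta_l=b_l^\top\theta$ and
$$\rho_l(\tau)=\operatorname{Re}F_l(\eta_l+\mathrm i\tau)-F_l(\eta_l).$$
These are even polynomials vanishing at zero, and $\sum_l\rho_l(b_l^\top t)=0$. From $|\hat M_l(\eta_l+\mathrm i\tau)|\le\hat M_l(\eta_l)$ we get
$$|M_l(\eta_l+\mathrm i\tau)|\le M_l(\eta_l)e^{-\rho_l(\tau)}.$$
If $\rho_l$ has positive leading coefficient, the right side is $O(e^{-c\tau^2})$ for some $c>0$. Fourier inversion of the measure $e^{\eta_lx}\,\mathbb P(z_l\in dx)$ then shows that $z_l$ is Gaussian-smooth. So there is an index $g$ such that every $\rho_l$ with $l\ne g$ is zero or tends to $-\infty$.

Choose $t\perp b_g$ with $b_l^\top t\ne0$ for all $l\neq g$, and scale $t$ to infinity in $\sum_l\rho_l(b_l^\top t)=0$. This forces $\rho_l=0$ for $l\ne g$, and then $\rho_g=0$ as well. The coefficient of $\tau^2$ gives $F_l''(b_l^\top\theta)=0$ for all small $\theta$, so every $F_l$ is linear. Thus $\xi_l$ has the law of a translate of $z_l$. It is non-constant for $l\le d$, so no $a_j$ is absent, and both claims follow. ∎

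### A.2. Theorem 3.2 in regime (A)

Write $B^{(k)}=(U^{(k)})^{-1}$. This matrix has unit diagonal, and $B^{(k)}_{ij}=0$ unless $i$ is a descendant of $j$. For a concurrence over $D$, put
$$R_k=S\cup\{j_k\},\qquad u_k=B^{(k)}c^{(k)},\qquad Q_k=\operatorname{supp}u_k.$$
Since $D$ is closed and $j_k\notin D$, in either regime we have
$$Hu_k=v,\qquad j_k\in Q_k\subseteq D\cup\{\text{descendants of }j_k\}.\tag{6}$$

For regime (A) we use the doubling argument familiar from sparse recovery (Donoho and Elad, 2003). Require $H$ to be injective on each subspace
$$\langle B^{(k)}_R\rangle+\langle B^{(l)}_{R'}\rangle,\qquad k,l\in[K],\quad |R|,|R'|\le s+1.$$
There are finitely many, each of dimension at most $\min\{d,2s+2\}\le p$. So the requirement excludes only a null set, and it excludes no injective $H$. Taking $k=l$ shows that any $2s+2$ or fewer columns of $A^{(k)}$ are independent.

In a concurrence of size at most $s$, injectivity and (6) force all the $u_k$ to equal one vector $t$. By (6), each $j_k$ is then a descendant of each $j_l$. By acyclicity they all equal one node $j$, and $j\in\operatorname{supp}t$.

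For $i\notin S\cup\{j\}$ we have $(U^{(k)}t)_i=c_i^{(k)}=0$ for every $k$. By Assumption 2.2, the $i$-th rows span all vectors supported on $\overline{\rm pa}(i)$, so $t$ vanishes on $\overline{\rm pa}(i)$. Hence $\operatorname{supp}t\subseteq(S\cup\{j\})^\circ$. ∎

### A.3. Theorem 3.2 in regime (B)

Here $p$ may be too small for $H$ to be injective on sums of two subspaces. We instead count the conditions that a concurrence imposes on the weights.

We use standard properties of semialgebraic dimension (Bochnak, Coste and Roy, 1998). Projection does not increase dimension. A set whose fibers over a base of dimension $a$ have dimension at most $b$ has dimension at most $a+b$. A set of less than full dimension is null.

Put $q=\lceil(s+1)/(K-1)\rceil$, so that $\kappa=s+1+q$, and let $e$ be the number of edges. For $W\in\mathbb R^e$, the matrix $A(W)=H(I-W^\top)^{-1}$ is polynomial in $W$. Let $\mathcal W$ be the set of $W$ for which any $\kappa$ or fewer columns of $A(W)$ are independent. Its complement is algebraic and misses $W=0$, so it is null. We assume from now on that every $W^{(k)}\in\mathcal W$. As $\kappa\ge s+2$, this gives the first claim of the theorem.

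Let $W\in\mathcal W$, $|R|\le s+1$ and $v\in\langle A(W)_R\rangle$. There is a unique $c$ supported on $R$ with $A(W)c=v$. Call $u=(I-W^\top)^{-1}c$ the *lift* of $v$, and define
$$J(W,R,v)=\overline{\rm ch}(\operatorname{supp}u)\setminus R.$$
This set depends only on $\operatorname{supp}u\setminus R^\circ$, and it is empty exactly when $\operatorname{supp}u\subseteq R^\circ$.

If $t$ is supported on $R^\circ$, then $(I-W^\top)t$ is supported on $R$. So $Ht$ lies in $\langle A(W)_R\rangle$ and has lift $t$. Consequently
$$J(W,R,\lambda v+Ht)=J(W,R,v)\qquad(\lambda\ne0,\ \operatorname{supp}t\subseteq R^\circ).\tag{7}$$

**Lemma A.2.** *For fixed $v$, $|R|\le s+1$ and $0\le n\le q$, the set*
$$Z(R,v,n)=\{W\in\mathcal W: v\in\langle A(W)_R\rangle,\ |J(W,R,v)|\ge n\}$$
*has dimension at most $e-n$.*

*Proof.* Consider $\Phi(W,c)=A(W)c$ on $\mathcal W\times\mathbb R^R$. With $u=(I-W^\top)^{-1}c$, differentiating the matrix inverse gives
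$$\frac{\partial\Phi}{\partial c_i}=a_i(W),\qquad\frac{\partial\Phi}{\partial w_{ji}}=u_j\,a_i(W).$$
Every $i\in J$ has a parent in $\operatorname{supp}u$. This is immediate if $u_i=0$. If $u_i\neq0$, it follows from $u_i=\sum_{j\in{\rm pa}(i)}w_{ji}u_j$, which holds because $c_i=0$.

The image of $d\Phi$ therefore contains $a_i(W)$ for all $i\in R\cup J$. When $|J|\ge n$, its rank is at least $|R|+n$, since $|R|+n\le\kappa$. Near such a point, $\Phi^{-1}(v)$ lies in a submanifold of dimension $e+|R|-(|R|+n)=e-n$. Projecting to $W$ proves the lemma. ∎

Now take a concurrence of size at most $s$, with $R_k,u_k,Q_k$ as in Appendix A.2. Its *type* is $(D,S,(j_k),(Q_k))$. There are finitely many types, and the type determines
$$J_k=\overline{\rm ch}(Q_k)\setminus R_k,\qquad m_k=|J_k|.$$

Suppose that all the $j_k$ agree and all $m_k=0$. Then the $u_k$ are supported on the interior of the common set $R_k$, and $Hu_k=v$. The corresponding columns of $H$ are independent, so the $u_k$ equal one vector $t$. Together with (6), this is the conclusion of the theorem.

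Fix any other type, and let $\mathcal B\subseteq\mathcal W^K$ be the semialgebraic set of weights admitting a concurrence of that type. It remains to show that $\dim\mathcal B<Ke$. Number the environments so that $m=m_1$ is the smallest of the $m_k$.

**Case 1: $m\ge q$.** The vector $v$ is nonzero, so we may take $\|v\|=1$. The pairs $(W^{(1)},v)$ with $v\in\langle A^{(1)}_{R_1}\rangle$ form a set of dimension at most $e+s$. Given such a pair, each other $W^{(k)}$ lies in $Z(R_k,v,q)$. Hence
$$\dim\mathcal B\le e+s+(K-1)(e-q)<Ke.$$

**Case 2: $m<q$.** We use the following count. Suppose the type determines a set $I\subseteq\bigcap_kR_k^\circ$ and a subspace $V\supseteq F:=\langle H_I\rangle$ such that every concurrence of this type has $v\in V\setminus F$. Let $v'$ be the normalized orthogonal projection of $v$ onto $V\cap F^\perp$. By (7), $W^{(k)}\in Z(R_k,v',\min\{m_k,q\})$ for every $k$. Since $v'$ ranges over a fixed sphere, Lemma A.2 gives
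$$\dim\mathcal B\le\dim(V/F)-1+Ke-\sum_k\min\{m_k,q\}.$$
It therefore suffices to choose $I$ and $V$ with
$$\dim(V/F)\le\sum_k\min\{m_k,q\}.\tag{8}$$
The right side is at least $mK$.

Every node of $Q_1\setminus R_1^\circ$ lies in $\overline{\rm pa}(i)$ for some $i\in J_1$. If $m\ge1$, then $q\ge2$, so $K<s+2$, and the hypothesis on $K$ gives $K\ge\Delta_{\rm in}+1$. Thus, whether or not $m=0$,
$$|Q_1\setminus R_1^\circ|\le m(\Delta_{\rm in}+1)\le mK.\tag{9}$$
Since $j_k$ is not a child of a node of $S$, we have $S^\circ\subseteq R_k^\circ\subseteq S^\circ\cup\{j_k\}$. Put $V_k=\langle H_{Q_k\cup S^\circ}\rangle$. Then $v\in V_k$ by (6), and (9) gives
$$\dim\big(V_1/\langle H_{S^\circ}\rangle\big)\le mK+1.\tag{10}$$
Also $v\notin\langle H_{S^\circ}\rangle$, because this space lies in $\langle A^{(1)}_S\rangle$ and $c^{(1)}_{j_1}\ne0$. There are three subcases.

*(2a) Some $m_k$ exceeds $m$.* Take $I=S^\circ$ and $V=V_1$. The right side of (8) is at least $mK+1$, so (10) suffices.

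*(2b) All $m_k=m$, and all the $j_k$ agree.* By the choice of type, $m\ge1$. Let $R$ be the common set $R_k$, and take $I=R^\circ$ and $V=\langle H_{Q_1\cup R^\circ}\rangle$. We have $v\notin F$, since otherwise its lift would be supported on $R^\circ$ and $J_1$ would be empty. Now (9) gives (8).

*(2c) All $m_k=m$, and the $j_k$ do not all agree.* By acyclicity we can renumber the environments so that $j_1$ is not a descendant of $j_2$. Then $j_1\notin Q_2\cup S^\circ$ by (6). The set $Q_2\cup S^\circ\cup\{j_1\}$ lies in $R_2\cup J_2\cup\{j_1\}$, so it has at most $s+m+2\le\kappa$ elements. Hence $h_{j_1}\notin V_2$, whereas $h_{j_1}\in V_1$. Take $I=S^\circ$ and $V=V_1\cap V_2$. This is a proper subspace of $V_1$, so (10) gives $\dim(V/F)\le mK$, which is (8).

In every case $\mathcal B$ is null. Taking the union over the finitely many types completes the proof. ∎

### A.4. Proof of Theorem 2.4

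By Theorem 3.2, the columns of each $A^{(k)}$ are nonzero and pairwise non-parallel. Lemma A.1 gives $\hat d=d$, permutations $\sigma_k$, and nonzero scalars with
$$\hat a^{(k)}_l=\lambda^{(k)}_l\,a^{(k)}_{\sigma_k(l)}.$$

Number the nodes of $\hat{\mathcal G}$ so that children precede parents. We show by induction on $l$ that the $\sigma_k$ agree on $[l]$ and map it onto a closed set of $\mathcal G$. Suppose this holds for $l-1$, with common restriction $\sigma$ and image $D$. Identity (4) for $\hat{\mathcal M}$ is then a concurrence over $D$ with
$$v=\hat h_l,\qquad S=\sigma({\rm ch}_{\hat{\mathcal G}}(l)),\qquad j_k=\sigma_k(l),$$
and its size is at most $s$. By Theorem 3.2, all the $\sigma_k(l)$ equal one node $j$, and ${\rm ch}(j)\subseteq S\subseteq D$. This completes the induction.

Relabel $\hat{\mathcal M}$ so that $\sigma$ is the identity. The inclusions ${\rm ch}(l)\subseteq{\rm ch}_{\hat{\mathcal G}}(l)$ just obtained prove part 1.

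Let column $l$ of $T$ be the vector $t$ that Theorem 3.2 supplies for node $l$, and let $\Lambda^{(k)}=\operatorname{diag}(\lambda^{(k)}_l)$. Then
$$\hat H=HT,\qquad\Lambda^{(k)}\hat U^{(k)}=U^{(k)}T,\qquad T_{il}\ne0\ \Rightarrow\ \overline{\rm ch}(i)\subseteq\overline{\rm ch}_{\hat{\mathcal G}}(l).\tag{11}$$
The middle identity shows that $T$ is invertible.

If $\hat{\mathcal G}$ has no more edges than $\mathcal G$, part 1 gives $\hat{\mathcal G}=\mathcal G$. If instead $\hat{\mathcal M}$ satisfies Assumption 2.2, then (11) gives, for every $i$,
$$|{\rm pa}_{\hat{\mathcal G}}(i)|+1=\dim\operatorname{span}\{\hat U^{(k)}_{i,\cdot}\}_k=\dim\operatorname{span}\{U^{(k)}_{i,\cdot}\}_k\le|{\rm pa}(i)|+1,$$
and again $\hat{\mathcal G}=\mathcal G$. The last condition in (11) now says that $T_{il}\ne0$ only if $l\in\overline{\rm sur}(i)$. The matrices in the middle identity are triangular in a common order, so comparing diagonals gives $\Lambda^{(k)}=\Gamma$. This proves part 2.

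Under (b) or (c), Lemma A.1 shows that $\Gamma\hat z^{(k)}$ has the law of a translate of $z^{(k)}$. Hence
$$\hat y^{(k)}=T^{-1}(U^{(k)})^{-1}\Gamma\hat z^{(k)}\overset{\rm law}{=}T^{-1}y^{(k)}+\mu^{(k)}$$
for a constant $\mu^{(k)}$. So $(\hat x^{(k)},\hat y^{(k)})$ has the law of $(x^{(k)}+\hat H\mu^{(k)},\,T^{-1}y^{(k)}+\mu^{(k)})$. The observed laws agree, and no probability law is invariant under a nonzero translation. Therefore $\hat H\mu^{(k)}=0$, which proves part 3. ∎

## Appendix B. Proof of Theorem 2.5

Both parts use one observation. Let $\hat{\mathcal G}$ be a DAG, and suppose that
$$A^{(k)}C^{(k)}=\hat H\quad\text{for all }k,\tag{12}$$
where column $j$ of each $C^{(k)}$ has support $\overline{\rm ch}_{\hat{\mathcal G}}(j)$. Let $\Lambda^{(k)}$ be the diagonal part of $C^{(k)}$, and put
$$\hat U^{(k)}=(\Lambda^{(k)})^{-1}C^{(k)},\qquad\hat z^{(k)}=(\Lambda^{(k)})^{-1}z^{(k)}.$$
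This is a model on $\hat{\mathcal G}$, with nonzero weights on all edges, for which $\hat A^{(k)}=A^{(k)}\Lambda^{(k)}$ and $\hat x^{(k)}=x^{(k)}$. We obtain (12) by changing one column of the identity $A^{(k)}U^{(k)}=H$.

### B.1. Part 1

For almost all parameters, any $p$ columns of each $A^{(k)}$ form a basis. Let $j$ have $\Delta$ children. For a set $R$ of $p$ nodes, specified below, choose $\hat h$ with no zero coordinate in any of the bases $A_R^{(k)}$. Replace $h_j$ by $\hat h$, and replace column $j$ of $U^{(k)}$ by the corresponding coordinate vector. There are three cases.

- *$p\le\Delta$.* Let $R$ consist of $j$ and $p-1$ of its children. The new graph has fewer edges, so the new model is a rival.
- *$p=\Delta+1$, and some $l\notin\overline{\rm ch}(j)$ is not an ancestor of $j$.* Obtain $R$ from $\overline{\rm ch}(j)$ by replacing one child with $l$. The new graph is acyclic.
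- *$p=\Delta+1$, and every node outside $\overline{\rm ch}(j)$ is an ancestor of $j$.* Such nodes exist because $p<d$. Let $l$ be the last of them in a topological order, so that $j\in{\rm ch}(l)\subseteq\overline{\rm ch}(j)$. Take $R=\{l\}\cup{\rm ch}(j)$ and, after the replacement, exchange columns $j$ and $l$ of $\hat H$ and of each $C^{(k)}$. Now $l$ has children ${\rm ch}(j)$, and $j$ has children $\overline{\rm ch}(l)\setminus\{j\}$. The new graph is acyclic: list the other ancestors of $j$, then $j$, then $l$, then ${\rm ch}(j)$.

In the last two cases the multiset of out-degrees is unchanged, but $\hat{\mathcal G}\ne\mathcal G$ as labeled graphs. An equivalence (2) implies $\hat A^{(k)}=A^{(k)}\Gamma$ after relabeling. We already have $\hat A^{(k)}=A^{(k)}\Lambda^{(k)}$, and the columns are pairwise non-parallel because $p\ge2$. So the relabeling would be the identity, which is impossible. The new model is therefore a rival.

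It remains to avoid a prescribed null set. Let $\Theta_{\mathcal G}$ be the space of parameters $\theta=(H,U^{(1)},\dots,U^{(K)})$ in which the diagonals of the $U^{(k)}$ are also free. Normalizing rows identifies this space, up to a null set, with the product of the original parameter space and a space of row scales. The construction above applies unchanged on $\Theta_{\mathcal G}$ and commutes with row scaling. Consider the map
$$(\theta,\hat h)\longmapsto(\hat\theta,h_j,\omega),\qquad\hat\theta=(\hat H,C^{(1)},\dots,C^{(K)})\in\Theta_{\hat{\mathcal G}}.$$
In the first case $\omega$ lists the $K(\Delta+1-p)$ entries of the $U^{(k)}$ on deleted edges. In the other cases it is empty.

The source and target have equal dimension. The map has a left inverse that is smooth on an open set containing its image: compute $A^{(k)}=\hat H(C^{(k)})^{-1}$, and solve $A^{(k)}U^{(k)}_{\cdot j}=h_j$ for the $p$ missing entries. Smooth maps between spaces of equal dimension send null sets to null sets. So the preimage of a null set under our map is null, and Fubini's theorem finishes the proof. ∎

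### B.2. Part 2

Let $\mathcal G$ consist of $r=\Delta+1$ disjoint stars, each with a center pointing to $\Delta$ leaves. Let $R$ be the set of centers. Assumption 2.2 holds for almost all weights. Let $L$ be the space of tuples $(c^{(1)},\dots,c^{(K)})$ supported on $R$ with
$$A^{(1)}c^{(1)}=\dots=A^{(K)}c^{(K)}.$$
Counting equations gives $\dim L\ge Kr-(K-1)p=r-(K-1)(p-r)\ge1$.

A fixed linear functional vanishes on $L$ exactly when appending it to this system leaves the rank unchanged. The entries of the system are polynomial in the parameters, so this happens either almost always or almost never. Permuting stars or environments preserves null sets. We apply these facts twice.

First, the functionals $c_i^{(k)}$, for $i\in R$ and $k\in[K]$, all behave alike. They cannot all vanish on $L\ne0$, so almost always none does.

Second, the functionals $c_i^{(1)}-c_i^{(2)}$, for $i\in R$, all behave alike. If they all vanished, then $(A^{(1)}-A^{(2)})c^{(1)}=0$ on $L$. The $r\le p$ vectors
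$$a_i^{(1)}-a_i^{(2)}=\sum_{l\in{\rm ch}(i)}(w_{il}^{(1)}-w_{il}^{(2)})h_l\qquad(i\in R)$$
involve disjoint sets of columns of $H$, so they are almost always independent. This would force $c^{(1)}=0$ on $L$, contrary to the first conclusion.

We can therefore choose an element of $L$ with all $c_i^{(k)}\ne0$ and all $c_i^{(1)}\ne c_i^{(2)}$, for $i\in R$. Fix a center $j$. Replace column $j$ of $U^{(k)}$ by $c^{(k)}$, and replace $h_j$ by the common vector $A^{(k)}c^{(k)}$. This gives (12) for the DAG in which $j$ points to the other $\Delta$ centers instead of its own leaves.

The new DAG has the same out-degrees. It contains a directed path of length two, so it is not isomorphic to $\mathcal G$. Each node has at most one parent, and each edge weight differs between environments 1 and 2, so Assumption 2.2 holds. ∎

## Appendix C. Proof of Theorem 3.3

Rescaling the columns of $A^{(k)}$ only rescales the rows of $C^{(k)}$, and Subroutine 3 undoes this. So we may assume that the columns have their true scales.

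Suppose the columns labeled so far correspond, consistently across environments, to a closed set $D\ne[d]$. Some node outside $D$ has all its children in $D$. By (4) it gives a concurrence, so the smallest size is at most $\Delta\le s$. By Theorem 3.2, the selected concurrence belongs to a single node $j$ with ${\rm ch}(j)\subseteq S$. Identity (4) for $j$ and minimality then give $S={\rm ch}(j)$. The set $D\cup\{j\}$ is closed, so the induction continues.

After $d$ rounds the graph is $\mathcal G$, $\hat H=HT$ and $C^{(k)}=U^{(k)}T$. Here $T_{jj}\ne0$, and column $j$ of $T$ is supported on $\overline{\rm ch}(j)^\circ=\{i:j\in\overline{\rm sur}(i)\}$. Normalizing the rows gives (2).

For the running time, each round examines at most $d^\Delta$ sets $S$. For a fixed $S$, choose $j_1,j_2,\dots$ in turn and maintain
$$L_k=\bigcap_{l\le k}\langle A^{(l)}_{S\cup\{j_l\}}\rangle.$$
Discard a partial choice if $L_k\subseteq\langle A_S^{(l)}\rangle$ for some $l\le k$. A real vector space is not a finite union of proper subspaces, so a complete choice survives exactly when it supports a concurrence. In that case, for a basis $v_0,v_1,\dots$ of $L_K$, one of the vectors $\sum_n\alpha^nv_n$ with $\alpha\in\{1,\dots,K\Delta+1\}$ avoids all $K$ subspaces and serves as $v$.

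Suppose a surviving extension by $j$ has $L_{k+1}=L_k$. For any other $j'$, independence of $s+2$ columns gives
$$L_k\cap\langle A^{(k+1)}_{S\cup\{j'\}}\rangle\subseteq\langle A^{(k+1)}_{S\cup\{j\}}\rangle\cap\langle A^{(k+1)}_{S\cup\{j'\}}\rangle=\langle A^{(k+1)}_S\rangle,$$
so $j'$ is discarded. The search thus branches only when the dimension drops. Since $1\le\dim L_k\le\Delta+1$, at most $d^{\Delta+1}$ choices survive at each depth. Testing one extension costs $\operatorname{poly}(K,p)$ operations, which gives the stated bound. ∎
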